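# A Short Proof of the ε-Nash Property for Mean Field Games with Multiplicative Noises

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the $\varepsilon$-Nash theorem of Wang, Ni and Zhang for linear-quadratic mean field games with control-dependent noises. The setting is theirs: independent agents with parameters in a compact set, stabilizability and exact detectability throughout that set, weights $Q\ge0$ and $R>0$, and solvable consistency equations. The proof completes one square in the $N$-agent cost. It improves their error $O(\epsilon_N+1/\sqrt N)$ to $O(\epsilon_N^2+1/N)$, where $\epsilon_N\to0$ is the error due to the empirical parameter distribution. The same identity gives the error $O(1/N)$, for large $N$, in their discounted single-integrator model, whose control weight need only exceed a negative threshold. An example shows that the order $1/N$ cannot be improved in general.

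## 1 Introduction

Mean field game theory [5], [7] constructs decentralized strategies by letting each agent respond to a deterministic substitute for the population average. One must then show that no agent of the finite population gains much by deviating. Wang, Ni and Zhang [9] showed this for infinite-horizon linear-quadratic (LQ) games with nonuniform agents and multiplicative noises. Their main result, [9, Theorem 3.8], bounds the gain by $O(\epsilon_N+1/\sqrt N)$.

The usual proof compares the $N$-agent cost with the limiting cost twice, once at the proposed strategy and once at the deviation. The second comparison needs an a priori bound on profitable deviations. This is the route of [1], [9] and, recently, [4]. For a negative control weight, the a priori bound takes two further lemmas in [9].

A second route solves the Riccati equation of the deviating agent on the state space of the whole population. In this way Huang and Yang [6] obtained the rate $O(1/N)$ for uniform agents. Liu [8] obtained, for scalar nonuniform agents, a bound of the same form as ours. Both works have a finite horizon, and both allow coupling in the dynamics, which is absent here.

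In Section 3 we use an identity instead. If agent $i$ changes its control by $v$, and hence its state by $\xi$, then its cost changes by exactly
$$\big\|(1-\tfrac1N)\xi-d_i\big\|_Q^2+\|v\|_R^2-\|d_i\|_Q^2 ,$$
where $d_i$ does not depend on the deviation. So the gain is at most $\|d_i\|_Q^2$, which a variance computation shows to be small. Section 4 applies the identity to single integrators, Section 5 gives an example, and Section 6 closes the paper. The two supporting lemmas are proved in the Appendix.

The contributions are as follows.

(i) We prove [9, Theorem 3.8] with the better error $O(\epsilon_N^2+1/N)$. The proof needs no limiting value function, no cost comparisons, no a priori bound on deviations and no $N$-agent Riccati equation. We also prove that the constants are uniform and that $\epsilon_N\to0$.

(ii) We prove the single-integrator result [9, Theorem 4.6] with error $O(1/N)$ for large $N$. A triangle inequality replaces its coercivity lemmas and explains its threshold.

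The supporting tools are known. Lemma 3.1 is the duality relation of the stochastic maximum principle [11]; see [3] for the variational treatment of LQ mean field games. Expanding a finite-population cost around decentralized strategies is familiar, for instance from social control [10]. The point here is that the quadratic term of the expansion absorbs the cross term. The use of the implicit function theorem on a Riccati equation follows Delchamps [2]. Beyond textbook analysis we quote one result, the solvability of the Riccati equation [12], which [9] also quotes in order to define the strategies.

Our notation is as follows. We write $|\cdot|$ for Euclidean and operator norms. Given $\rho\ge0$, $\mathcal H$ is the Hilbert space of progressively measurable processes, of the appropriate dimension, with
$$\langle y,z\rangle=\mathbb E\int_0^\infty e^{-\rho t}y^Tz\,dt,\qquad \|z\|^2=\langle z,z\rangle<\infty .$$
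For a symmetric, possibly indefinite, matrix $M$, put $\langle y,z\rangle_M=\langle y,Mz\rangle$ and $\|z\|_M^2=\langle z,z\rangle_M$. Constants $c$ do not depend on $N$ or on the agent.

## 2 Problem Formulation

There are $N\ge2$ agents. Agent $i$ has the dynamics and cost
$$dx_i=(A_{\theta_i}x_i+Bu_i)\,dt+(Cx_i+Du_i)\,dW_i, \tag{2.1}$$
$$J_i(u_i,u_{-i})=\|x_i-x^{(N)}\|_Q^2+\|u_i\|_R^2,\qquad x^{(N)}=\frac1N\sum_{j=1}^Nx_j. \tag{2.2}$$
Here $x_i\in\mathbb R^n$, and the $W_i$ are independent scalar Brownian motions of the underlying filtration. Let $\mathcal U_c$ consist of all progressively measurable controls $u_i$ whose state $x_i$ lies in $\mathcal H$. It contains the centralized control set of [9].

The pair $[A,C]$ is *$\rho$-stable* if the solution of $dx=Ax\,dt+Cx\,dW$ lies in $\mathcal H$ for every $x(0)\in\mathbb R^n$. We use the assumptions of [9].

**A1)** The $x_i(0)$ are independent of each other and of the Brownian motions. They have a common mean $\bar x_0$, and $\sup_i\mathbb E|x_i(0)|^2<\infty$.

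**A2)** The $\theta_i$ lie in a compact set $\Theta\subset\mathbb R^d$ on which $A_\theta$ is continuous. The empirical distribution $F_N$ of $\theta_1,\dots,\theta_N$ converges weakly to a distribution $F$.

**A3)** For each $\theta\in\Theta$, some matrix $K$ makes $[A_\theta+BK,C+DK]$ $\rho$-stable.

**A4)** $R>0$ and $Q\ge0$. For each $\theta\in\Theta$, the system $dz=(A_\theta-\frac\rho2I)z\,dt+Cz\,dW$ with output $\sqrt Qz$ is exactly detectable: an identically zero output forces $\mathbb E|z(t)|^2\to0$.

**Remark 2.1.** In [9], A3) and A4) are written for a generic agent $i$, while the consistency equations use the Riccati solution over $\Theta$. We therefore read them as conditions on $\Theta$. Section 5 shows that the theorem of [9] would be false if A3) held only at the $\theta_i$. For A4), see Remark 3.5.

## 3 Strategy Design and Analysis

### 3.1 The limiting problem

Fix a continuous deterministic path $\bar x\in\mathcal H$. The limiting problem is to minimize the tracking cost $\|x_i-\bar x\|_Q^2+\|u_i\|_R^2$. Its equations are
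$$\rho P_\theta=A_\theta^TP_\theta+P_\theta A_\theta+C^TP_\theta C+Q-K_\theta^T\Upsilon_\theta K_\theta, \tag{3.1}$$
$$\rho s_\theta=\dot s_\theta+\bar A_\theta^Ts_\theta-Q\bar x,\qquad s_\theta\in\mathcal H\text{ deterministic}, \tag{3.2}$$
where
$$\Upsilon_\theta=R+D^TP_\theta D,\qquad K_\theta=-\Upsilon_\theta^{-1}(B^TP_\theta+D^TP_\theta C),$$
$$\bar A_\theta=A_\theta+BK_\theta,\qquad \bar C_\theta=C+DK_\theta .$$
The result we quote is the following, applied with the drift matrix $A_\theta-\frac\rho2I$.

**Fact** (Zhang, Zhang and Chen [12])**.** *Under A3) and A4), equation (3.1) has exactly one solution $P_\theta\ge0$, and for this solution $[\bar A_\theta,\bar C_\theta]$ is $\rho$-stable.*

Agent $i$ uses the feedback
$$\hat u_i=K_{\theta_i}\hat x_i+w_{\theta_i},\qquad w_\theta=-\Upsilon_\theta^{-1}B^Ts_\theta, \tag{3.3}$$
where $\hat x_i$ is the resulting state. For any other control $u_i$ with state $x_i$, write
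$$v=u_i-\hat u_i,\qquad \xi=x_i-\hat x_i .$$
From the limiting problem we need only its first-order condition, which involves no sign condition on the weights.

**Lemma 3.1.** *Let A1) hold and let $Q,R$ be symmetric. Suppose that, at $\theta=\theta_i$, $P_\theta$ is a symmetric solution of (3.1) with $\Upsilon_\theta$ invertible, and $s_\theta$ solves (3.2). If $\hat x_i,x_i,u_i\in\mathcal H$, then*
$$\langle\hat x_i-\bar x,\xi\rangle_Q+\langle\hat u_i,v\rangle_R=0. \tag{3.4}$$

The proof is in the Appendix.

### 3.2 The decentralized strategies

The path $\bar x$ is selected by the consistency equations
$$\dot{\bar x}_\theta=\bar A_\theta\bar x_\theta+Bw_\theta,\qquad \bar x_\theta(0)=\bar x_0,\qquad \bar x=\int_\Theta\bar x_\theta\,dF(\theta). \tag{3.5}$$
As in [9], their solvability is assumed.

**A5)** The system (3.2), (3.5) has a solution with $\bar x\in\mathcal H$ continuous.

The decentralized strategies are given by (3.3) with this $\bar x$. Set
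$$\epsilon_N=\Big\|\frac1N\sum_{j=1}^N\bar x_{\theta_j}-\bar x\Big\|=\Big\|\int_\Theta\bar x_\theta\,d(F_N-F)(\theta)\Big\| .$$

**Lemma 3.2.** *Under A1)–A5), we have $\epsilon_N\to0$ and*
$$\max_{j\le N}\|\hat x_j\|\le c,\qquad \|\hat x^{(N)}-\bar x\|^2\le\epsilon_N^2+\frac cN. \tag{3.6}$$

The proof, also in the Appendix, uses the linear equations for the mean and covariance of one agent.

### 3.3 The ε-Nash property

**Theorem 3.3.** *Under A1)–A5), the strategies (3.3) satisfy, for every $i$,*
$$0\le J_i(\hat u_i,\hat u_{-i})-\inf_{u_i\in\mathcal U_c}J_i(u_i,\hat u_{-i})\le c\Big(\epsilon_N^2+\frac1N\Big). \tag{3.7}$$
*In particular, they form an $\varepsilon$-Nash equilibrium with $\varepsilon=O(\epsilon_N+1/\sqrt N)$, and $\varepsilon\to0$.*

The theorem comes from the following identity. Put
$$a=1-\frac1N,\qquad d_i=\hat x^{(N)}-\bar x+\frac{\hat x_i-\bar x}{N-1}.$$

**Lemma 3.4.** *Under the hypotheses of Lemma 3.1, if all $\hat x_j$ lie in $\mathcal H$, then*
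$$J_i(u_i,\hat u_{-i})-J_i(\hat u_i,\hat u_{-i})=\|a\xi-d_i\|_Q^2+\|v\|_R^2-\|d_i\|_Q^2. \tag{3.8}$$

*Proof.* The other agents feed back only their own states, so the deviation does not affect them. Hence $x_i-x^{(N)}=\hat x_i-\hat x^{(N)}+a\xi$, and the left side of (3.8) equals
$$a^2\|\xi\|_Q^2+\|v\|_R^2+2a\langle\hat x_i-\hat x^{(N)},\xi\rangle_Q+2\langle\hat u_i,v\rangle_R .$$
By (3.4), the last two terms add up to
$$2\big\langle a(\hat x_i-\hat x^{(N)})-(\hat x_i-\bar x),\,\xi\big\rangle_Q=-2\langle d_i,a\xi\rangle_Q .$$
Completing the square gives (3.8). ∎

*Proof of Theorem 3.3.* By (3.6), $\hat u_i\in\mathcal U_c$, which gives the first inequality. Since $R>0$, every $u_i\in\mathcal U_c$ of finite cost lies in $\mathcal H$, so (3.8) applies to it. The first two terms on the right of (3.8) are nonnegative. By (3.6), the gain is therefore at most
$$\|d_i\|_Q^2\le2|Q|\Big(\epsilon_N^2+\frac cN+\frac{c}{(N-1)^2}\Big).$$
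This proves (3.7). The last assertion follows because $\epsilon_N\to0$. ∎

**Remark 3.5.** The estimate (3.7) by itself needs detectability only at the $\theta_j$. Indeed, Step 2 in the proof of Lemma 3.2, applied to one parameter, gives $\hat x_j\in\mathcal H$. A gain that stabilizes one parameter stabilizes nearby ones at a uniform rate. So, by A3) and compactness, each agent has a control with $\|x_j\|+\|u_j\|\le c$. By (3.4), $\hat u_j$ minimizes the tracking cost, and thus
$$\|\hat x_j-\mathbb E\hat x_j\|_Q\le\|\hat x_j-\bar x\|_Q\le c .$$
The decomposition (A.4), taken in the seminorm $\|\cdot\|_Q$, then bounds $\|d_i\|_Q^2$ as before.

## 4 Single integrators with multiplicative noise

Let the state and control be scalar, with $\rho>0$, $A_\theta=C=0$, $B=D=Q=1$ and $R=r$. Thus
$$dx_i=u_i\,dt+u_i\,dW_i .$$
The admissible controls are now all $u_i\in\mathcal H$. With $\gamma=\sqrt{1+\rho}$, the condition of [9] on $r$ is
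$$r>\frac{2\sqrt{\rho+1}-(\rho+2)}{\rho^2}=-\frac1{(1+\gamma)^2}. \tag{4.1}$$
Equivalently, $\kappa:=\max(-r,0)(1+\gamma)^2<1$.

The quadratic $f(z)=z^2+(\rho z-1)(z+r)$ has discriminant
$$\Delta=\big(1+r(\gamma+1)^2\big)\big(1+r(\gamma-1)^2\big).$$
Under (4.1) both factors are positive, and so is their average $1+(\rho+2)r$. The larger root $p$ of $f$ therefore satisfies
$$p+r=\frac{1+(\rho+2)r+\sqrt\Delta}{2(1+\rho)}>0 .$$
The strategies of [9] are
$$\hat u_i=-k(\hat x_i-\bar x_0),\qquad k=\frac p{p+r}. \tag{4.2}$$

**Theorem 4.1.** *Let A1) and (4.1) hold, and let $N$ be so large that $a^2=(1-1/N)^2>\kappa$. Then (4.2) is an $\varepsilon$-Nash equilibrium with*
$$\varepsilon=\frac{c}{(a^2-\kappa)N}=O(1/N).$$
*Moreover, $J_i(\hat u_i,\hat u_{-i})=p\sigma_i^2+O(1/N)$, where $\sigma_i^2=\mathbb Ex_i(0)^2-\bar x_0^2$.*

*Proof.* The equation $f(p)=0$ says that $\rho p=1-kp$. Hence $P=p$, $\bar x\equiv\bar x_0$ and $s\equiv-p\bar x_0$ solve (3.1)–(3.2), and (3.3) becomes (4.2). The processes $y_j=\hat x_j-\bar x_0$ are independent and centered, and satisfy $dy_j=-ky_j(dt+dW_j)$. Therefore
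$$\mathbb Ey_j(t)^2=\sigma_j^2e^{(k^2-2k)t},\qquad \|y_j\|^2=\frac{\sigma_j^2}{\beta}, \tag{4.3}$$
where $\beta=\rho+2k-k^2=f'(p)/(p+r)>0$. It follows that $\hat x_j\in\mathcal H$ and $\|d_i\|^2\le c/N$.

For a deviation $u_i\in\mathcal H$, Itô's formula gives
$$e^{-\rho T}\mathbb E\xi(T)^2=\mathbb E\int_0^Te^{-\rho t}(-\rho\xi^2+2\xi v+v^2)\,dt .$$
Since $2\xi v\le\frac\rho2\xi^2+\frac2\rho v^2$, we get $\xi\in\mathcal H$. The left side then tends to zero along some sequence $T\to\infty$, so $\|\xi+v\|^2=(1+\rho)\|\xi\|^2$. By the triangle inequality,
$$\|v\|\le(1+\gamma)\|\xi\|,\qquad\text{and hence}\qquad r\|v\|^2\ge-\kappa\|\xi\|^2 .$$
The right side of (3.8) is thus at least
$$(a^2-\kappa)\|\xi\|^2-2a\langle d_i,\xi\rangle\ge-\frac{a^2\|d_i\|^2}{a^2-\kappa},$$
which proves the first assertion. Finally, by independence, (4.3) and $p\beta=1+rk^2$,
$$J_i(\hat u_i,\hat u_{-i})=\frac{(a^2+rk^2)\sigma_i^2}{\beta}+\frac1{N^2}\sum_{j\ne i}\frac{\sigma_j^2}{\beta}=p\sigma_i^2+O(1/N).\qquad∎$$

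**Remark 4.2.** As in [9, Theorem 4.11], formula (4.3) also gives exponential mean-square consensus when $r>-1/(2\rho+4)$, because then $0<k<2$. For $r\ge0$ this follows from $p>0$. For $r<0$ we have $f(-2r)=r(1+(2\rho+4)r)<0$, so $p>-2r$.

## 5 An example

This section is not used in the proofs. It shows that the order $1/N$ is attained, and it justifies Remark 2.1.

Take scalar agents with $\rho=C=0$, $B=D=Q=R=1$, $A_\theta=\theta$, and $x_j(0)=\pm1$ with equal probabilities. Let $\theta_1=0$ and $0\le\theta_j<\frac12$. Every agent is exactly detectable and is stabilized by the gain $-1$. The consistency equations have the zero solution, so $\epsilon_N=0$. Moreover $\hat u_j=-k_j\hat x_j$, where $k_j=P_{\theta_j}/(1+P_{\theta_j})\in(0,1)$ and $k_1=(\sqrt5-1)/2$. Hence
$$\|\hat x_j\|^2=\frac1{2k_j-k_j^2-2\theta_j}\ge\frac1{1-2\theta_j}.$$

Put $y=\frac1N\sum_{j\ge2}\hat x_j$, and let agent 1 use $u_1=-k_1x_1+\lambda y$ with $\lambda>0$. Then $v=-k_1\xi+\lambda y$. Since $0<1-k_1<\frac12$, Itô's formula gives
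$$\frac d{dt}\mathbb E\xi^2=\mathbb E(\xi+v)^2-\mathbb E\xi^2\le-\frac12\mathbb E\xi^2+2\lambda^2\mathbb Ey^2,$$
$$\frac d{dt}\mathbb E\xi\hat x_j=-(k_1+k_j-\theta_j)\mathbb E\xi\hat x_j+\frac\lambda N\mathbb E\hat x_j^2,\qquad j\ge2 .$$
Integrating, and using $0<k_1+k_j-\theta_j<2$, we obtain
$$\|\xi\|\le2\lambda\|y\|,\qquad\|v\|\le3\lambda\|y\|,\qquad\langle\xi,y\rangle\ge\frac\lambda2\|y\|^2 .$$
Reversing the signs of all $x_j(0)$, $j\ge2$, reverses $\xi$ and preserves $\hat x_1$. Thus $\langle\xi,\hat x_1\rangle=0$, and so $\langle\xi,d_1\rangle=\langle\xi,y\rangle$. By (3.8) with $\lambda=1/52$, agent 1 gains at least
$$\Big(\frac\lambda2-13\lambda^2\Big)\|y\|^2\ge\frac1{208N^2}\sum_{j=2}^N\frac1{1-2\theta_j}. \tag{5.1}$$

If $\Theta=\{0\}$, then A1)–A5) hold and the gain is at least $(N-1)/(208N^2)$. So the order $1/N$ in (3.7) is sharp.

Next take $\Theta=[0,\frac12]$. Let $1-2\theta_j=2^{-j}$ when $j>1$ is a perfect square, and let $\theta_j=0$ otherwise. Then $F_N$ converges to the point mass at $0$, and A3) fails only at $\theta=\frac12$, which is no agent's parameter. Yet (5.1) tends to infinity. Stabilizability of each individual agent is therefore not enough.

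## 6 Concluding remarks

Both $\varepsilon$-Nash theorems of [9] follow from the identity (3.8). The first-order condition cancels the main linear term in the cost of a deviation, and the quadratic term absorbs the rest. This is why no bound on the deviation is needed, and why the Nash error is controlled by the square of the mean field error. The argument uses the fact that the agents interact only through their costs.

## Appendix: Proofs of Lemmas 3.1 and 3.2

Multiply all states and controls, and the functions $s_\theta,\bar x_\theta,\bar x$, by $e^{-\rho t/2}$, and replace $A_\theta$ by $A_\theta-\frac\rho2I$. This turns the model into the same model with $\rho=0$, and it preserves $P_\theta$, $K_\theta$ and all inner products. We may therefore assume $\rho=0$.

*Proof of Lemma 3.1.* Drop the subscripts, and put $Y=P\hat x+s$ and $Z=P(C\hat x+D\hat u)$. Both lie in $\mathcal H$. The feedback (3.3) can be written as
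$$R\hat u+B^TY+D^TZ=0. \tag{A.1}$$
The drift of $Y$ is $P(A\hat x+B\hat u)+\dot s$. Adding $A^TY+C^TZ+Q(\hat x-\bar x)$ to it gives
$$(A^TP+PA+C^TPC+Q)\hat x+(PB+C^TPD)\hat u+(\dot s+A^Ts-Q\bar x).$$
By (3.1)–(3.3), this equals $K^T(\Upsilon K\hat x-\Upsilon\hat u-B^Ts)=0$. Hence
$$dY=-\big[A^TY+C^TZ+Q(\hat x-\bar x)\big]dt+Z\,dW .$$
Also $d\xi=(A\xi+Bv)dt+(C\xi+Dv)dW$ and $\xi(0)=0$. Itô's product rule and (A.1) yield
$$\mathbb E\,Y(T)^T\xi(T)=-\mathbb E\int_0^T\big[(\hat x-\bar x)^TQ\xi+\hat u^TRv\big]dt .$$
The stochastic integral has mean zero by the Burkholder–Davis–Gundy inequality, since $Y$ and $\xi$ have square-integrable suprema on $[0,T]$. Because $Y,\xi\in\mathcal H$, the left side is integrable in $T$. It therefore tends to zero along some sequence $T\to\infty$, which gives (3.4). ∎

*Proof of Lemma 3.2.* **Step 1: uniformity in $\theta$.** On symmetric matrices define
$$\mathcal L_\theta X=\bar A_\theta X+X\bar A_\theta^T+\bar C_\theta X\bar C_\theta^T .$$
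The solution of $dx=\bar A_\theta x\,dt+\bar C_\theta x\,dW$ started at $z\in\mathbb R^n$ has mean $e^{t\bar A_\theta}z$ and second moment $e^{t\mathcal L_\theta}(zz^T)$. So $e^{t\mathcal L_\theta}$ and its adjoint preserve positive semidefiniteness, for any gain. By the Fact, $\bar A_\theta$ and $\mathcal L_\theta$ are Hurwitz.

Equation (3.1) can be written as $\mathcal L^*P+Q+K^TRK=0$. The left side is stationary in $K$ at $K=-\Upsilon^{-1}(B^TP+D^TPC)$, so its total derivative in $P$ at $P_\theta$ is the invertible operator $\mathcal L_\theta^*$. The implicit function theorem gives a continuous branch of solutions near each $\theta$. Locally $\mathcal L$ stays Hurwitz on this branch, so
$$P=\int_0^\infty e^{t\mathcal L^*}(Q+K^TRK)\,dt\ge0 .$$
By uniqueness, the branch is $P_\theta$. Thus $P_\theta$, $\bar A_\theta$, $\bar C_\theta$ and $\mathcal L_\theta$ are continuous. As $\Theta$ is compact, there is $\delta>0$ with
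$$|e^{t\bar A_\theta}|+|e^{t\mathcal L_\theta}|\le ce^{-\delta t},\qquad t\ge0,\ \theta\in\Theta. \tag{A.2}$$

**Step 2: means and covariances.** The unique square-integrable solution of (3.2), and the solution of the differential equation in (3.5), are
$$s_\theta(t)=-\int_0^\infty e^{\tau\bar A_\theta^T}Q\bar x(t+\tau)\,d\tau,\qquad \bar x_\theta(t)=e^{t\bar A_\theta}\bar x_0+\int_0^te^{(t-\tau)\bar A_\theta}Bw_\theta(\tau)\,d\tau. \tag{A.3}$$
By (A.2) and dominated convergence, the kernel $e^{t\bar A_\theta}$ depends continuously on $\theta$ in $L^1$ and in $L^2$. Young's inequality $\|g*h\|_{L^2}\le\|g\|_{L^1}\|h\|_{L^2}$ then shows that $s_\theta$, $w_\theta$ and $\bar x_\theta$ are continuous, hence bounded, maps from $\Theta$ to $L^2$.

The process $y_j=\hat x_j-\bar x_{\theta_j}$ is centered. With $\theta=\theta_j$, it satisfies
$$dy_j=\bar A_\theta y_j\,dt+(\bar C_\theta y_j+h_\theta)\,dW_j,\qquad h_\theta=\bar C_\theta\bar x_\theta+Dw_\theta .$$
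Its covariance solves $\dot\Sigma=\mathcal L_\theta\Sigma+h_\theta h_\theta^T$. By variation of constants, (A.2) and A1),
$$\|y_j\|^2=\int_0^\infty\operatorname{tr}\Sigma\,dt\le c\big(\mathbb E|y_j(0)|^2+\|h_\theta\|^2\big)\le c .$$
Hence $\|\hat x_j\|\le c$. Since the $y_j$ are independent and centered,
$$\|\hat x^{(N)}-\bar x\|^2=\epsilon_N^2+\frac1{N^2}\sum_{j=1}^N\|y_j\|^2, \tag{A.4}$$
which proves (3.6). Finally,
$$\epsilon_N^2=\iint\langle\bar x_\theta,\bar x_{\theta'}\rangle\,d(F_N-F)(\theta)\,d(F_N-F)(\theta')\to0,$$
because the integrand is continuous on $\Theta^2$ and products of weakly convergent probability measures converge weakly. ∎
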